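\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem,microtype}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof of Geometric Moment Contraction\\ for Constant-step SGD with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constant-step stochastic gradient descent with momentum (SGDM) contracts in $L^p$, $p>1$, when the risk is strongly convex, the stochastic gradient is $L^p$-Lipschitz, and the step is small enough. Lee, Zummo and Wu proved this with a distance built from the left and right Perron eigenvectors of a comparison matrix. We obtain the contraction by adding three triangle inequalities. Our norm has one redundant term, which exploits the fact that the parameter is a moving average of an SGD-like sequence. The argument needs a weaker hypothesis, gives a strictly smaller contraction factor, and covers the step sizes that previously required a separate second-moment calculation. A further use of convexity gives the inequality in the original distance, so the theorem of Lee, Zummo and Wu is also proved exactly as stated.
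\end{abstract}

\section{Introduction}

The heavy-ball method adds a fraction of the previous update to each gradient step \citep{polyak1964}. With noisy gradients and a constant learning rate, its iterates keep fluctuating, as do those of ordinary stochastic gradient descent (SGD) \citep{dieuleveut2020,can2019}. The basic questions are then whether a stationary regime exists and how quickly the initial state is forgotten.

\citet{lee2026} answer both questions for strongly convex risks with state-dependent, possibly heavy-tailed gradient noise. Their main result, Theorem~3.1, establishes geometric moment contraction (GMC) for SGD with momentum (SGDM), and their dependence bounds and averaging limits rest on it. The proof bounds two transformed coordinates by a nonnegative matrix, forms a stochastic matrix from the right Perron eigenvector, and applies Jensen's inequality with weights taken from both Perron eigenvectors. For second moments, a separate quadratic Lyapunov calculation gives another range of step sizes.

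We give a shorter proof. The parameter is an exponential moving average of the transformed position, so it obeys a triangle inequality with no loss. Once the parameter is kept as a third term in the norm, the contraction is a three-line computation. It holds whenever
\[
    q+\frac{\beta\ell^2}{1-\beta}<1,
\]
where $\beta$ is the momentum factor, $q$ is the contraction coefficient of ordinary SGD at the normalized learning rate, and $\ell$ is that learning rate times the Lipschitz constant of the stochastic gradient.

\subsection{Related work}

The closest work is \citet{lee2026}. We use their assumptions and their comparison of the transformed position with one SGD step, which is inequality~\eqref{eq:bound-u} below. Like them, we start from the SGD coefficient of \citet[Theorem~1]{li2026}, whose derivation we include. For Nesterov's method, \citet[Theorem~4.1]{wu2026} contracts a weighted sum of two $L^p$ norms, with a weight given by a left Perron eigenvector. Our norm is a weighted sum of the same kind. Wu's direct criterion requires $\beta<1/2$ at small steps, and he reaches every $\beta<1$ through powers of a quadratic energy.

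The transformed position is standard in heavy-ball analysis \citep{ghadimi2015}, and the moving-average form of SGDM appears in \citet{defazio2020} and \citet{sebbouh2021}. Our addition is the use of that form in a three-term contraction norm. The passage from contraction to stationarity is classical \citep{diaconis1999,wushao2004}. We phrase it as a fixed-point problem for causal functions of the innovations, in the spirit of \citet{doukhan2007}.

\subsection{Contributions}

\begin{enumerate}[label=(\roman*)]
    \item We deduce $L^p$ GMC of SGDM from that of ordinary SGD by the triangle inequality alone (Theorem~\ref{thm:main}). Stationarity and geometric forgetting follow from Banach's fixed-point theorem.
    \item We prove Theorem~3.1 of \citet{lee2026} with its original distance and contraction factor (Theorem~\ref{thm:lzw}). Only that particular distance calls for a convexity step. The step is their Jensen argument reduced to two scalar inequalities, and we do not claim its idea as new.
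    \item We show that the hypothesis of Theorem~\ref{thm:main} is implied by each of their two sufficient conditions, and that its contraction factor is strictly below their Perron root (Proposition~\ref{prop:comparison}).
\end{enumerate}

\subsection{Notations}

The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. For a random vector $X$, put $\|X\|_p=(\E|X|^p)^{1/p}$. The minimum of $a$ and $b$ is $a\wedge b$. Given two states, $\Delta$ denotes the difference of corresponding coordinates, as in $\Delta\theta=\theta-\theta'$.

\section{Momentum as a moving average}
\label{sec:setup}

Let $F$ be a risk function on $\R^d$ with gradient $G$ and minimizer $\theta^\star$. Let $g(\theta,x)$ be a jointly measurable stochastic gradient, and let the innovations $(x_k)_{k\in\mathbb Z}$ be i.i.d. For a learning rate $\gamma>0$ and a momentum factor $0<\beta<1$, SGDM is the recursion
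\begin{equation}\label{eq:sgdm}
    y_k=\beta y_{k-1}-\gamma g(\theta_{k-1},x_k),\qquad \theta_k=\theta_{k-1}+y_k.
\end{equation}
We abbreviate it as $Z_k=\Phi_{x_k}(Z_{k-1})$ with $Z_k=(\theta_k,y_k)$. A \emph{stationary causal solution} is a process $Z_k^\circ=H(\X_k)$, $k\in\mathbb Z$, that satisfies this recursion almost surely, where $H$ is measurable and $\X_k=(\ldots,x_{k-1},x_k)$.

Put $\eta=\gamma/(1-\beta)$. To a state $z=(\theta,y)$ attach the rescaled momentum and the transformed position,
\[
    v=\frac{\beta}{1-\beta}\,y,\qquad u=\theta+v.
\]
By \eqref{eq:sgdm}, the vector $y_k/(1-\beta)$ equals each of $v_{k-1}-\eta g(\theta_{k-1},x_k)$, $v_k/\beta$ and $u_k-\theta_{k-1}$. Hence
\begin{equation}\label{eq:three-updates}
\begin{aligned}
    u_k&=u_{k-1}-\eta g(\theta_{k-1},x_k),\\
    v_k&=\beta v_{k-1}-\beta\eta g(\theta_{k-1},x_k),\\
    \theta_k&=\beta\theta_{k-1}+(1-\beta)u_k.
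\end{aligned}
\end{equation}
Any two of $u,v,\theta$ determine the state, but we keep all three. Each line of \eqref{eq:three-updates} will supply one triangle inequality.

\section{Geometric moment contraction}
\label{sec:gmc}

We compare two copies of the recursion driven by the same innovations. The definition and the assumptions are those of \citet{lee2026}.

\begin{definition}[GMC]
SGDM satisfies $L^p$ GMC in a metric $\dist$ on $\R^{2d}$, with factor $r\in(0,1)$, if
\begin{equation}\label{eq:gmc}
    \|\dist(\Phi_{x_0}(z),\Phi_{x_0}(z'))\|_p\le r\dist(z,z')\qquad\text{for all }z,z'\in\R^{2d}.
\end{equation}
\end{definition}

\begin{assumption}[Conditions on the stochastic gradient]
\label{ass:global}
There are constants $\mu>0$ and $L_p<\infty$ such that, for all $\theta,\theta'\in\R^d$:
\begin{enumerate}[label=\textup{(A\arabic*)}]
    \item $\langle G(\theta)-G(\theta'),\theta-\theta'\rangle\ge\mu|\theta-\theta'|^2$;
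    \item $\E g(\theta,x_0)=G(\theta)$;
    \item $\|g(\theta,x_0)-g(\theta',x_0)\|_p\le L_p|\theta-\theta'|$;
    \item $\|g(\theta^\star,x_0)\|_p<\infty$.
\end{enumerate}
\end{assumption}

Write $\ell=\eta L_p$, which is positive because (A1)--(A3) force $L_p\ge\mu$. The ordinary SGD map $T(\theta)=\theta-\eta g(\theta,x_0)$ satisfies
\begin{equation}\label{eq:sgd}
    \|T(\theta)-T(\theta')\|_p\le q|\theta-\theta'|,\qquad
    q^p:=\begin{cases}
        1-p\mu\eta+2^{2-p}\ell^p,&1<p<2,\\
        (1+\ell)^p-p\ell-p\mu\eta,&p\ge2.
    \end{cases}
\end{equation}
This bound is due to \citet{li2026} and does not involve momentum. \citet{lee2026} quote it, and Appendix~\ref{app:sgd} proves it for completeness.

\subsection{\texorpdfstring{$L^p$ GMC in a three-term norm}{Lp GMC in a three-term norm}}

The function
\[
    \psi(\lambda)=\frac q\lambda+\frac{\beta(1-\beta)\ell^2}{(\lambda-\beta)^2}
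\]
is continuous and strictly decreasing from $\infty$ to $0$ on $(\beta,\infty)$. Let $r>\beta$ be the solution of $\psi(r)=1$, and define
\begin{equation}\label{eq:distance}
    \dist_*(z,z')=\frac qr\,|\Delta u|+b\,|\Delta v|+\beta b^2|\Delta\theta|,\qquad b=\frac{\ell}{r-\beta}.
\end{equation}
Since $b>0$, this distance comes from a norm on $\R^{2d}$.

\begin{theorem}[$L^p$ contraction and stationarity]
\label{thm:main}
Let Assumption~\ref{ass:global} hold for some $p>1$, let $0<\beta<1$, and suppose that
\begin{equation}\label{eq:condition}
    q+\frac{\beta\ell^2}{1-\beta}<1.
\end{equation}
Then $r<1$, and SGDM satisfies $L^p$ GMC in $\dist_*$ with factor $r$. It has exactly one invariant distribution and exactly one stationary causal solution $(Z_k^\circ)$, and these have a finite $p$th moment. From any deterministic $Z_0$,
\begin{equation}\label{eq:forgetting}
    \|\dist_*(Z_k,Z_k^\circ)\|_p\le r^k\|\dist_*(Z_0,Z_0^\circ)\|_p,\qquad k\ge0.
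\end{equation}
\end{theorem}

Appendix~\ref{app:contraction} proves the contraction, and Appendix~\ref{app:stationary} proves the remaining assertions. By equivalence of norms, \eqref{eq:forgetting} holds in every norm on $\R^{2d}$, up to a constant independent of $k$.

\subsection{The Perron condition and distance}

Put $s=\beta(1+\ell)$. The comparison matrix of \citet{lee2026} has diagonal entries $q$ and $s$, and its off-diagonal entries have product $\beta\ell^2$. Their contraction factor is its Perron root, that is, the number $\rho$ determined by
\begin{equation}\label{eq:rho}
    (\rho-q)(\rho-s)=\beta\ell^2,\qquad \rho>\max(q,s).
\end{equation}
Their distance is given by
\[
    \dist_{\mathrm{sf},p}(z,z')^p=|\Delta u|^p+w|\Delta y|^p,\qquad
    w=\frac{\beta^{p-1}}{(1-\beta)^p}\left(\frac{\rho-q}{\ell}\right)^{2-p}.
\]

\begin{theorem}[Theorem~3.1 of Lee, Zummo and Wu]
\label{thm:lzw}
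Let Assumption~\ref{ass:global} hold for some $p>1$, let $0<\beta<1$, and suppose that
\begin{equation}\label{eq:perron}
    q<1,\qquad \beta\ell^2<(1-q)(1-\beta-\beta\ell).
\end{equation}
Then $\rho<1$, and all conclusions of Theorem~\ref{thm:main} also hold with $(\dist_{\mathrm{sf},p},\rho)$ in place of $(\dist_*,r)$. For each fixed $\beta$, every sufficiently small $\gamma>0$ satisfies \eqref{eq:perron}.
\end{theorem}

The proof is in Appendix~\ref{app:lzw}. Deleting the term $-\beta\ell$ from \eqref{eq:perron} gives \eqref{eq:condition}. That term is the price of eliminating the parameter through $|\Delta\theta|\le|\Delta u|+|\Delta v|$, which the three-term norm avoids.

\subsection{Rates and the second-moment range}

The next result compares Theorem~\ref{thm:main} with both contraction results of \citet{lee2026}. It is not needed for either theorem above.

\begin{proposition}[Comparison]
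\label{prop:comparison}
Let Assumption~\ref{ass:global} hold for some $p>1$, and let $0<\beta<1$.
\begin{enumerate}[label=\textup{(\roman*)}]
    \item The factors satisfy $q<r<\rho$. As $\gamma\to0$ with $\beta$ fixed, each of them is $1-\mu\eta+O(\eta^{p\wedge2})$.
    \item If $p=2$, then \eqref{eq:condition} holds whenever
    \[
        0<\gamma<\gamma_{\rm MS}:=\frac{2\mu(1-\beta)^2}{L_2^2(1+\beta)}.
    \]
\end{enumerate}
\end{proposition}

The range in (ii) is that of their Corollary~3.1, where the contraction is stated in a quadratic norm instead of $\dist_*$. For an example, take $p=2$, $\mu=L_2=1$ and $\beta=1/2$, so that $\ell=2\gamma$ and $q=|1-2\gamma|$. Condition~\eqref{eq:perron} allows $\gamma<1/4$, the second-moment range allows $\gamma<1/3$, and \eqref{eq:condition} allows $\gamma<1/2$.

\section{Conclusion}

Geometric moment contraction passes from SGD to SGDM through three triangle inequalities, one for each line of the moving-average form~\eqref{eq:three-updates}. A single condition then covers both the Perron region and the second-moment region. The averaging rates and the invariance principle of \citet[Theorems~4.1 and~4.2]{lee2026} do not depend on which norm is contracted, so they apply under \eqref{eq:condition} at the corresponding moment order. The condition is only sufficient, and we have not tried to find the exact stability boundary.

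\appendix
\section*{Appendix}
\section{Proofs for geometric moment contraction}

\subsection{Proof of the contraction in Theorem~\ref{thm:main}}
\label{app:contraction}

\begin{proof}
Condition~\eqref{eq:condition} says that $\psi(1)<1$, so $r<1$. Fix states $z,z'$, and mark by $+$ the differences after applying $\Phi_{x_0}$ to both. With $\hat\theta=\theta'+\Delta u=\theta+\Delta v$, the first line of \eqref{eq:three-updates} gives
\[
    \Delta u^+=\bigl[T(\hat\theta)-T(\theta')\bigr]+\eta\bigl[g(\hat\theta,x_0)-g(\theta,x_0)\bigr].
\]
Apply the triangle inequality in $L^p$ to this identity and to the other two lines of \eqref{eq:three-updates}. By \eqref{eq:sgd} and (A3),
\begin{align}
    \|\Delta u^+\|_p&\le q|\Delta u|+\ell|\Delta v|,\label{eq:bound-u}\\
    \|\Delta v^+\|_p&\le\beta|\Delta v|+\beta\ell|\Delta\theta|,\label{eq:bound-v}\\
    \|\Delta\theta^+\|_p&\le\beta|\Delta\theta|+(1-\beta)\|\Delta u^+\|_p.\label{eq:bound-theta}
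\end{align}
The definitions of $r$ and $b$ read $q/r+\beta(1-\beta)b^2=1$ and $\ell+\beta b=rb$. Using first \eqref{eq:bound-theta}, and then \eqref{eq:bound-u} and \eqref{eq:bound-v}, we obtain
\begin{align*}
    \|\dist_*(\Phi_{x_0}(z),\Phi_{x_0}(z'))\|_p
    &\le\frac qr\|\Delta u^+\|_p+b\|\Delta v^+\|_p+\beta b^2\|\Delta\theta^+\|_p\\
    &\le\|\Delta u^+\|_p+b\|\Delta v^+\|_p+\beta^2b^2|\Delta\theta|\\
    &\le q|\Delta u|+(\ell+\beta b)\bigl(|\Delta v|+\beta b|\Delta\theta|\bigr)=r\dist_*(z,z').\qedhere
\end{align*}
\end{proof}

\subsection{The stationary process as a fixed point}
\label{app:stationary}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Let $\dist$ be any norm-induced distance in which \eqref{eq:gmc} holds with a factor $r<1$. By Fubini's theorem, for every random pair $(Z,Z')$ independent of $x_k$,
\begin{equation}\label{eq:random}
    \|\dist(\Phi_{x_k}(Z),\Phi_{x_k}(Z'))\|_p\le r\|\dist(Z,Z')\|_p.
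\end{equation}
Let $\mathcal H$ be the space of measurable $\R^{2d}$-valued maps $H$ with $H(\X_0)\in L^p$, identified when they agree almost surely. It is complete under the metric $\|\dist(H(\X_0),H'(\X_0))\|_p$. Define
\[
    (\Psi H)(\X_0)=\Phi_{x_0}(H(\X_{-1})).
\]
Since $\X_{-1}$ is independent of $x_0$ and distributed as $\X_0$, \eqref{eq:random} shows that $\Psi$ is $r$-Lipschitz. By (A4), it sends the constant map $(\theta^\star,0)$ into $\mathcal H$, and hence it sends all of $\mathcal H$ into $\mathcal H$. Banach's theorem gives a unique fixed point $H\in\mathcal H$. Then $Z_k^\circ=H(\X_k)$ is a stationary causal solution, and its marginal law $\pi$ is invariant with a finite $p$th moment. Iterating \eqref{eq:random} gives the forgetting bound~\eqref{eq:forgetting} in $\dist$.

In particular, the recursion $Z_k^z$ started from any point $z$ converges in law to $\pi$. If $\nu$ is any invariant distribution and $\varphi$ is bounded and continuous, dominated convergence yields
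\[
    \int\varphi\,d\nu=\int\E\varphi(Z_k^z)\,\nu(dz)\to\int\varphi\,d\pi,
\]
so $\nu=\pi$. Any stationary causal solution $H'(\X_k)$ has an invariant marginal law, which must be $\pi$. Thus $H'$ is a fixed point of $\Psi$ in $\mathcal H$, and $H'=H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lzw}}
\label{app:lzw}

\begin{proof}
Condition~\eqref{eq:perron} gives $\max(q,s)<1$ and $(1-q)(1-s)>\beta\ell^2$, so $\rho<1$ by \eqref{eq:rho}. It holds for small $\gamma$, because $1-q=\mu\eta+O(\eta^{p\wedge2})$ and $1-s\to1-\beta$, whereas $\beta\ell^2=O(\eta^2)$.

By Appendix~\ref{app:stationary}, only the one-step bound remains. Put $t=(\rho-q)/\ell$, $m=t^2/\beta$, $A=|\Delta u|$ and $B=|\Delta v|/t$, so that $\dist_{\mathrm{sf},p}(z,z')^p=A^p+mB^p$. From \eqref{eq:rho} we have $\beta\ell/t=\rho-s$ and $m(\rho-s)=\rho-q$. Since $|\Delta\theta|\le|\Delta u|+|\Delta v|$, the bounds \eqref{eq:bound-u} and \eqref{eq:bound-v} give
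\[
    \|\Delta u^+\|_p\le qA+(\rho-q)B,\qquad \|\Delta v^+/t\|_p\le(\rho-s)A+sB.
\]
In each bound the coefficients are nonnegative and sum to $\rho$. By convexity of the $p$th power,
\[
    \|\Delta u^+\|_p^p+m\|\Delta v^+/t\|_p^p
    \le\rho^{p-1}\bigl[qA^p+(\rho-q)B^p+m(\rho-s)A^p+msB^p\bigr]
    =\rho^p(A^p+mB^p).
\]
The left side equals $\|\dist_{\mathrm{sf},p}(\Phi_{x_0}(z),\Phi_{x_0}(z'))\|_p^p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comparison}}

\begin{proof}
(i) The equation $\psi(r)=1$ gives $q<r$. By \eqref{eq:rho}, the inequality $\psi(\rho)<1$ is equivalent to
\[
    (1-\beta)\rho\cdot(\rho-s)<(\rho-\beta)^2.
\]
The two positive factors on the left have arithmetic mean $\rho-\beta-\beta(\rho+\ell-1)/2$, so it suffices to show that $\rho+\ell>1$. Taking $L^p$ norms in
\[
    \theta-\theta'=T(\theta)-T(\theta')+\eta\bigl[g(\theta,x_0)-g(\theta',x_0)\bigr]
\]
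gives $1\le q+\ell<\rho+\ell$. Hence $r<\rho$. As $\gamma\to0$, we have $q-s\to1-\beta$, so eventually $\rho-q\le\beta\ell^2/(q-s)=O(\eta^2)$. The expansion $q=1-\mu\eta+O(\eta^{p\wedge2})$ therefore extends to $r$ and $\rho$.

(ii) At $p=2$ we have $q\le(1+q^2)/2=1-\mu\eta+\ell^2/2$. Therefore
\[
    q+\frac{\beta\ell^2}{1-\beta}\le1-\mu\eta+\frac{(1+\beta)\ell^2}{2(1-\beta)}
    =1-\mu\eta\left(1-\frac{\gamma}{\gamma_{\rm MS}}\right)<1.\qedhere
\]
\end{proof}

\section{Proof of the ordinary-SGD bound}
\label{app:sgd}

This appendix derives the bound~\eqref{eq:sgd} of \citet{li2026} from standard estimates for powers of the Euclidean norm.

\begin{proof}
For $\theta\ne\theta'$, put $e=(\theta-\theta')/|\theta-\theta'|$ and $h=(g(\theta,x_0)-g(\theta',x_0))/|\theta-\theta'|$. Then $|e|=1$, $\E\langle e,h\rangle\ge\mu$ and $\|h\|_p\le L_p$. We must show that $\E|e-\eta h|^p\le q^p$.

\textit{1. The case $p\ge2$.} The second derivative of $\tau\mapsto|e-\tau h|^p$ is at most $p(p-1)|e-\tau h|^{p-2}|h|^2$. For $\tau\ge0$, H\"older's inequality bounds the expectation of this quantity by $p(p-1)(1+\tau L_p)^{p-2}L_p^2$, which is the second derivative of $(1+\tau L_p)^p$. Taylor's formula with integral remainder gives
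\[
    \E|e-\eta h|^p\le1-p\mu\eta+\bigl[(1+\ell)^p-1-p\ell\bigr]=q^p.
\]

\textit{2. The case $1<p<2$.} The gradient of $|a|^p/p$ is $J(a)=|a|^{p-2}a$, with $J(0)=0$. We use the known estimate \citep[see][]{rodomanov2020}
\[
    |J(a)-J(a')|\le2^{2-p}|a-a'|^{p-1}.
\]
To verify it, square both sides and fix $|a|$ and $|a'|$. As functions of the cosine of the angle between $a$ and $a'$, the left side is affine and the right side is concave. It is therefore enough to check the cosines $1$ and $-1$. These cases follow, respectively, from the subadditivity and the concavity of $\tau^{p-1}$ on $[0,\infty)$. Consequently, for $\tau\ge0$,
\[
    \frac{d}{d\tau}|e-\tau h|^p=-p\langle J(e-\tau h),h\rangle\le-p\langle e,h\rangle+p\,2^{2-p}\tau^{p-1}|h|^p.
\]
Integrating over $[0,\eta]$ and taking expectations gives $\E|e-\eta h|^p\le1-p\mu\eta+2^{2-p}\ell^p=q^p$.
\end{proof}

\end{document}
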